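# MOUNTAIN PASSES AND CONTINUOUS APPROXIMATE SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We introduce a subdifferential for locally Lipschitz functions on Euclidean spaces by testing against mountain passes as well as local minima. It lies between the subdifferentials of Mordukhovich and Clarke, and it satisfies sum, chain and envelope rules with no convex hull. For lexicographically smooth functions, it has an enlargement that is locally Lipschitz in the point and in the enlargement parameter. This class contains all locally Lipschitz functions that are weakly convex, difference-of-convex or semialgebraic. The new subdifferential is the smallest one with these properties: any subdifferential that obeys the same rules, and can be continuously enlarged for the single function $-|t|$, contains it. It also yields a mean value equality, a mountain pass theorem for level-bounded functions, and a necessary and sufficient condition for a locally Lipschitz map of $\mathbb R^N$ into itself to have a Lipschitz local inverse.

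AMS subject classification: 49J52, 49J53, 58E05

## 1. MOTIVATION

A criticality test should give similar answers at nearby points. Exact subdifferentials fail to do so, because they are only outer semicontinuous. In Convex Analysis the remedy is the ε-subdifferential, a locally Lipschitz multifunction [Hir80]. Van Ackooij, Atenas and Sagastizábal [AAS24] carried this remedy over to weakly convex functions and used it to define criticality certificates. Such enlargements are also the basis of the convergence analysis in [XLP26].

For weakly convex functions, all the usual subdifferentials agree. Beyond that class one has to choose. The Mordukhovich subdifferential $\partial^M$ is the smallest outer semicontinuous one with a good calculus [Iof84; Mor06]. We shall see, however, that it has no continuous enlargement, even for $-|t|$. Clarke's subdifferential $\partial^C$ does have continuous approximations [XRG99], but it declares more points critical, and its chain rule requires a convex hull.

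The discussion that opens [AAS24] thus raises a question. *Is there a smallest subdifferential that has both a sharp calculus and a continuous enlargement?* We first make the two requirements precise. Throughout, $\mathbb B$ is the closed unit ball and $B(x,r)$ is an open ball.

**Definition 1.1.** A *subdifferential with full calculus* assigns a set $Dh(x)$ to each locally Lipschitz function $h$ on an open subset of a Euclidean space and each point $x$ of its domain, subject to the following rules. The functions $f,h,F$ and the map $G$ are locally Lipschitz.

- **(A0)** $Dh(x)$ depends only on the values of $h$ near $x$, and $Dh$ has closed graph. If $h$ is $L$-Lipschitz near $x$, then $Dh(x)\subset L\mathbb B$. If $h$ is $C^1$, then $Dh(x)=\{\nabla h(x)\}$.
- **(A1)** (Sum rule) $D(f+h)(x)\subset Df(x)+Dh(x)$.
- **(A2)** (Chain rule) $D(f\circ G)(x)\subset\bigcup_{v\in Df(G(x))}D\langle v,G\rangle(x)$.
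- **(A3)** (Envelope rule) If $Y$ is continuous and $h(x)=F(x,Y(x))\le F(x,y)$ for all $(x,y)$ near $(\bar x,Y(\bar x))$, then $Dh(\bar x)\times\{0\}\subset DF(\bar x,Y(\bar x))$.

A *continuous enlargement* of $Dh$ is a family of compact sets $D_\varepsilon h(x)$, $\varepsilon>0$, that increase with $\varepsilon$, are continuous in $x$ for the Hausdorff distance, and satisfy $\bigcap_{\varepsilon>0}D_\varepsilon h(x)=Dh(x)$.

The rules (A0)–(A3) hold for $\partial^M$. Recall that $\partial^Mh(x)$ consists of the limits of gradients $\nabla\varphi_n(x_n)$, where $x_n\to x$, $\varphi_n$ is $C^1$, and $x_n$ is a local minimizer of $h-\varphi_n$ [RW09, Prop. 8.5]. Our construction allows one more kind of point.

**Definition 1.2.** Let $f$ be a continuous function on a metric space. A point $x$ is a *pass* of $f$ if there are an open neighborhood $U$ of $x$ and disjoint open sets $A,B$ such that
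$$\{y\in U: f(y)<f(x)\}=A\cup B\quad\text{and}\quad x\in\operatorname{cl}A\cap\operatorname{cl}B .$$
A *turning point* is a local minimizer or a pass. The *pass subdifferential* of a locally Lipschitz function $h$ is
$$\partial^\sharp h(x)=\Big\{\lim_n\nabla\varphi_n(x_n):\ x_n\to x,\ \varphi_n\in C^1,\ x_n\text{ is a turning point of }h-\varphi_n\Big\}.\tag{1}$$

Following Nesterov [Nes05], a locally Lipschitz function $h:\mathbb R^N\to\mathbb R$ is *lexicographically smooth* if it is directionally differentiable everywhere, each $h'(x;\cdot)$ is directionally differentiable everywhere, and so on. The class contains the convex and the $C^1$ functions and is closed under composition. Hence it contains the finite-valued weakly convex and difference-of-convex functions. It also contains the locally Lipschitz semialgebraic functions, whose directional derivatives exist and are again semialgebraic.

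**Theorem 1.3** (Main result).

(a) *$\partial^\sharp$ is a subdifferential with full calculus, and $\partial^Mh\subset\partial^\sharp h\subset\partial^Ch$.*

(b) *If $h$ is lexicographically smooth, then $\partial^\sharp h$ has connected values and a continuous enlargement that is locally Lipschitz in $(x,\varepsilon)$.*

(c) *If $D$ has full calculus and $D(-|\cdot|)$ has a continuous enlargement on $\mathbb R$, then $\partial^\sharp h\subset Dh$ for every locally Lipschitz $h$.*

(d) *A locally Lipschitz map $G:\mathbb R^N\to\mathbb R^N$ has a Lipschitz local inverse at $\bar x$ if and only if $0\notin\partial^\sharp\langle v,G\rangle(\bar x)$ for all $v\ne0$.*

By (a)–(c), $\partial^\sharp$ is the smallest subdifferential with full calculus that can be continuously enlarged on lexicographically smooth functions. Item (d) fails for both of its neighbors: written with $\partial^M$ the condition is not sufficient, and written with $\partial^C$ it is not necessary.

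Section 2 gives examples and compares (1) with earlier constructions. Section 3 develops variational principles for turning points. Section 4 derives the calculus and proves minimality. The enlargement is built in Section 5, and Section 6 deals with inverse functions.

## 2. INITIAL PROPERTIES AND RELATIONS

### 2.1. Basic inclusions

By definition, $\partial^\sharp$ is local, $\partial^\sharp h$ has closed graph, and
$$\partial^\sharp(h+\varphi)=\partial^\sharp h+\nabla\varphi\quad\text{for }\varphi\in C^1.\tag{2}$$
The neighborhood $U$ in Definition 1.2 can always be shrunk. Also, no path in $\{y\in U:f(y)<f(x)\}$ joins $A$ to $B$. Most arguments below exclude a pass by exhibiting such a path.

**Proposition 2.1.** *For every locally Lipschitz $h$, we have $\partial^Mh\subset\partial^\sharp h\subset\partial^Ch$. In particular, $\partial^\sharp$ has nonempty compact values, satisfies (A0), and is the usual subdifferential when $h$ is weakly convex.*

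*Proof.* The first inclusion is immediate. Since $\partial^Ch$ has closed graph, the second follows if $0\notin\partial^Cf(x)$ prevents $x$ from being a turning point of $f$.

In that case, there are a unit vector $d$ and $\sigma>0$ such that $f(y+td)\le f(y)-\sigma t$ for $y$ near $x$ and small $t\geq0$ [Cla83]. So $x$ is not a local minimizer. Let $L$ be a local Lipschitz constant, take $a,b$ near $x$, and put $t=L\|a-b\|/\sigma$. The polygonal path through $a$, $a+td$, $b+td$, $b$ stays near $x$, and $f\le\max\{f(a),f(b)\}$ along it. So $x$ is not a pass. □

### 2.2. Illustrative examples

For directionally differentiable $h$, the test functions in (1) can be eliminated. Put
$$Zh(x)=\big\{g:\ \text{the cone }\{d:h'(x;d)<\langle g,d\rangle\}\text{ is empty or disconnected}\big\}.\tag{3}$$
Proposition 3.7 shows that the graph of $\partial^\sharp h$ is the closure of the graph of $Zh$. Keeping only the word "empty" in (3) would give $\partial^Mh$.

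**2.2.1. A minimum of linear functions.** Let $h(x)=\min_{a\in\Pi}\langle a,x\rangle$ for a polytope $\Pi$, and let $\Phi$ be the face where the minimum is attained. The cone in (3) is the union of the sets $\{d:\langle a-g,d\rangle<0\}$ over $a\in\Phi$. It is empty exactly when $\Phi=\{g\}$. It is disconnected exactly when it consists of two opposite half-spaces, that is, when $\Phi$ is an edge with $g$ in its relative interior. Therefore
$$\partial^Mh(0)=\text{the vertices of }\Pi,\qquad\partial^\sharp h(0)=\text{the vertices and edges of }\Pi,\qquad\partial^Ch(0)=\Pi .$$

**2.2.2. A sharp maximum.** The same computation applies with $\mathbb B$ in place of $\Pi$. For $N\ge2$, it shows that $\partial^\sharp(-\|\cdot\|)(0)$ is the unit sphere. The origin is Clarke critical, but it is not critical for $\partial^\sharp$.

**2.2.3. A sharp saddle.** Let $h(x)=|x_1|-|x_2|$ and $g\in(-1,1)^2$. At the origin, the cone in (3) contains $(0,\pm1)$ and misses the line $d_2=0$. Hence $\partial^\sharp h(0)=[-1,1]^2$. The symmetric subdifferential $\partial^Mh(0)\cup-\partial^M(-h)(0)$ is only the boundary of this square.

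### 2.3. Relation with earlier constructions

Passes are a variant of the points of mountain pass type studied by Hofer [Hof85] and, for nonsmooth functions, by Lewis and Pang [LP11]. Nonsmooth mountain pass theorems are known in terms of $\partial^C$ [Cha81] and of the weak slope [DM94; Kat94].

The closest relatives of (1) come from sheaf theory. Vichery [Vic13] defines a nonconvex subdifferential from the microsupport of the epigraph, which records changes in the cohomology of sublevel sets in all degrees. Kashiwara, Monteiro Fernandes and Schapira [KMS03] truncate the microsupport at a given degree, and relate degree zero to exterior normals. Definition 1.2 is inspired by truncation at degree one. That theory has its own estimates for sums and compositions, which are related to Theorem 4.1. We use none of its results. To our knowledge, items (b)–(d) of Theorem 1.3 are new.

## 3. VARIATIONAL PRINCIPLES

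### 3.1. Lowering points and paths

We use the classical decrease principle:
$$\|g\|\ge\sigma\ \text{ for all }g\in\partial^Mf(x+r\mathbb B)\quad\Longrightarrow\quad\min_{x+r\mathbb B}f\le f(x)-\sigma r .\tag{4}$$
Indeed, if the conclusion failed, then for some $\sigma'<\sigma$ the function $f+\sigma'\|\cdot-x\|$ would attain its minimum over the ball at an interior point. At that point, $\partial^Mf$ would meet $\sigma'\mathbb B$.

The next two lemmas give a counterpart of (4) for paths.

**Lemma 3.1.** *Let $f$ and $\psi\ge0$ be continuous on a locally path-connected metric space, and suppose that $K=\{f\le\psi\}\cap\operatorname{supp}\psi$ is compact. Let $a,b\in\{f<0\}$ be joined by a path in $\{f<\psi\}$, but by no path in $\{f<0\}$. Then there are $t\in[0,1)$ and a turning point $x\in K$ of $f-t\psi$ with $f(x)=t\psi(x)$.*

*Proof.* Write $\Omega_s=\{f<s\psi\}$ and $K_s=K\cap\{f\le s\psi\}$. Paths are compact, so the set of $s\in[0,1]$ for which $a$ and $b$ are joined in $\Omega_s$ has the form $(t,1]$. Let $A$ be the path component of $a$ in $\Omega_t$, and let $B=\Omega_t\setminus A$. Both sets are open, and $b\in B$.

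Suppose that the conclusion fails for this $t$. A point of $K_t\setminus\Omega_t$ is not a local minimizer of $f-t\psi$, so it lies in $\operatorname{cl}A\cup\operatorname{cl}B$. It is not a pass, so it lies in only one of these closures. Consequently, the open set
$$W=\{x:\operatorname{dist}(x,A)\ne\operatorname{dist}(x,B)\}$$
contains $\Omega_t\cup K_t$. By compactness, it contains $K_s$ for some $s\in(t,1]$. Since $\Omega_s\subset\Omega_t\cup K_s$, some path joins $a$ to $b$ in $W$. Along it, $\operatorname{dist}(\cdot,A)-\operatorname{dist}(\cdot,B)$ changes sign without vanishing, which is impossible. □

**Lemma 3.2** (Lowering a path). *Let $f$ be locally Lipschitz on an open set $U\subset\mathbb R^N$, and let $c\in\mathbb R$ and $\delta,\sigma>0$. Assume that $\|g\|\ge\sigma$ whenever $g\in\partial^\sharp f(x)$, $x\in U$ and $f(x)\ge c$. Let $\Gamma$ be a path such that*
$$\Gamma+(2\delta/\sigma)\mathbb B\subset U,\qquad f<c+\delta\text{ on }\Gamma,\qquad f<c\text{ at the endpoints of }\Gamma .$$
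*Then these endpoints are joined by a path in $\{x\in U:f(x)<c\}$.*

*Proof.* Mollifying $\max\{0,\frac54\delta-\frac34\sigma\operatorname{dist}(\cdot,\Gamma)\}$ gives a $C^1$ function $\psi\ge0$ with compact support in $U$, such that $\psi\ge\delta$ on $\Gamma$ and $\|\nabla\psi\|<\sigma$. If the conclusion failed, Lemma 3.1 applied to $f-c$ on $U$ would give $t\in[0,1)$ and $x$ with $f(x)\ge c$ and $t\nabla\psi(x)\in\partial^\sharp f(x)$. This contradicts the assumption. □

**Theorem 3.3** (Mountain pass). *Let $h:\mathbb R^N\to\mathbb R$ be locally Lipschitz and level-bounded. Let $c$ be the infimum, over all paths from $a$ to $b$, of the maximum of $h$ on the path. If $c>\max\{h(a),h(b)\}$, there is $x$ with $h(x)=c$ and $0\in\partial^\sharp h(x)$.*

*Proof.* Lemma 3.1, with $f=h-c$ and $\psi\equiv1/n$, gives a turning point $x_n$ of $h$ with $c\le h(x_n)<c+1/n$. Take a cluster point. □

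### 3.2. Stability

Pass subgradients survive uniform approximation and penalization. One statement covers both.

**Proposition 3.4** (Stability). *Let $h$ be Lipschitz and $Y$ continuous near $\bar x$. Let the functions $F_n$ be locally Lipschitz on a fixed open neighborhood of $\bar z=(\bar x,Y(\bar x))$. Suppose that on this neighborhood, for some $\epsilon_n\to0$,*
$$F_n(x,Y(x))\le h(x)+\epsilon_n\quad\text{and}\quad F_n(x,y)\ge h(x)-\epsilon_n .\tag{5}$$
*Then for each $g\in\partial^\sharp h(\bar x)$ there are, along a subsequence, $z_n\to\bar z$ and $g_n\in\partial^\sharp F_n(z_n)$ with $g_n\to(g,0)$. The variable $y$ may be absent, in which case (5) is uniform convergence.*

*Proof.* The hypotheses also hold at base points near $\bar x$. By a diagonal argument and (2), we may assume that $\bar x$ is a turning point of $h$, with $g=0$ and $h(\bar x)=0$.

Suppose that the conclusion fails. Then there are $\sigma,r>0$ such that, for large $n$, all pass subgradients of $F_n$ on $B(\bar z,3r)$ have norm at least $\sigma$. We may take $r$ as small as we wish.

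By (4) and (5), $h\le2\epsilon_n-\sigma r<0$ somewhere in $\bar x+r\mathbb B$. So $\bar x$ is not a local minimizer, and it must be a pass. Let $U,A,B$ be the associated sets, and take $r$ with $B(\bar x,3r)\subset U$.

Choose $a\in A$ and $b\in B$ so close to $\bar x$ that $|h|<\sigma r/4$ on $[a,b]$ and the path
$$\Gamma=\{(x,Y(x)):x\in[a,b]\}$$
lies in $B(\bar z,r)$. Fix $c$ with $\max\{h(a),h(b)\}<c<0$. For large $n$, Lemma 3.2 applies to $F_n$ with $\delta=3\sigma r/4$. It joins the endpoints of $\Gamma$ inside $\{F_n<c\}\cap B(\bar z,3r)$. The projection of this path joins $a$ to $b$ in $U$, and $h<c+\epsilon_n<0$ along it. This is a contradiction. □

Approximating a function $e$ by its mollifications, we deduce from Proposition 3.4 and (2) that
$$\partial^\sharp(h+e)(x)\subset\partial^\sharp h(x)+\ell\,\mathbb B\quad\text{if }e\text{ is }\ell\text{-Lipschitz near }x.\tag{6}$$
In particular, for locally Lipschitz $k$ and $G$, the multifunction $(v,x)\mapsto\partial^\sharp(k+\langle v,G\rangle)(x)$ has closed graph.

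**Lemma 3.5** (Partial subgradients). *If $F$ is locally Lipschitz and $(p,q)\in\partial^\sharp F(\bar x,\bar y)$, there are $(x_n,y_n)\to(\bar x,\bar y)$ and $p_n\in\partial^\sharp[F(\cdot,y_n)](x_n)$ with $p_n\to p$.*

*Proof.* As before, we may assume that $(\bar x,\bar y)$ is a turning point of $F$, with $p=0$ and $F(\bar x,\bar y)=0$. Suppose that all partial subgradients have norm at least $\sigma>0$ on $B(\bar x,3r)\times B(\bar y,r)$. Then $\bar x$ is not a local minimizer of $F(\cdot,\bar y)$, so $(\bar x,\bar y)$ is a pass. Let $U,A,B$ be the associated sets, and shrink $r$ until the product of balls lies in $U$.

Take $r'\le r$ such that $F<\sigma r/2$ on $B(\bar x,r')\times B(\bar y,r')$. Choose $z\in B(\bar x,r')$ with $F(z,\bar y)<0$. Then choose $r''\le r'$ such that $F(z,\cdot)<0$ on $B(\bar y,r'')$.

Consider any $(a,y)\in B(\bar x,r')\times B(\bar y,r'')$ with $F(a,y)<0$. Apply Lemma 3.2 to $F(\cdot,y)$, with $\Gamma=[a,z]$, $c=0$ and $\delta=\sigma r/2$. It joins $(a,y)$ to $(z,y)$ inside $\{F<0\}\cap U$, and a segment continues the path to $(z,\bar y)$. Both $A$ and $B$ contain such points $(a,y)$, a contradiction. □

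### 3.3. Curves through a pass

**Lemma 3.6.** *Let $x$ be a pass of a locally Lipschitz function $f$, with associated sets $U,A,B$. Assume that $f(x)=0$ and $0\notin\partial^Mf(x)$. Then there is a Lipschitz curve $Y$, defined for small $|s|$, such that*
$$Y(0)=x,\qquad f(Y(s))=-|s|,\qquad Y(s)\in A\text{ for }s<0,\qquad Y(s)\in B\text{ for }s>0 .$$

*Proof.* We may take $U=B(x,3r)$, with $f$ being $L$-Lipschitz on $U$ and all elements of $\partial^Mf(U)$ having norm at least $\sigma>0$. By (4) and continuity, from any point of $B(x,2r)$ we can decrease $f$ by exactly $\tau\le\sigma r$ with a step of length at most $\tau/\sigma$.

Choose $b_n\in B$ tending to $x$, and $\tau_n\downarrow0$ with $L\tau_n/\sigma<|f(b_n)|$. Repeated steps from $b_n$ give a polygonal $(1/\sigma)$-Lipschitz curve $Y_n$ on $[0,\sigma r]$ with
$$f(Y_n(j\tau_n))=f(b_n)-j\tau_n .$$
By the choice of $\tau_n$, this curve stays in $\{f<0\}\cap U$, and hence in $B$. A subsequence converges uniformly to a curve $Y$ with $Y(0)=x$ and $f(Y(s))=-s$. For $s>0$, we have $Y(s)\in\operatorname{cl}B\cap\{f<0\}\cap U=B$. The half in $A$ is built in the same way. □

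For directionally differentiable $h$, write
$$h_{x,t}(w)=\frac{h(x+tw)-h(x)}t\quad\text{and}\quad Sh(x)=\partial^\sharp[h'(x;\cdot)](0).$$
Since $h$ is locally Lipschitz, $h_{x,t}\to h'(x;\cdot)$ locally uniformly as $t\downarrow0$. By rescaling, $\partial^\sharp h_{x,t}(w)=\partial^\sharp h(x+tw)$. Rescaling and closedness of the graph also give
$$\partial^\sharp k(w)\subset\partial^\sharp k(0)\quad\text{for all }w,\text{ if }k\text{ is positively homogeneous}.\tag{7}$$

**Proposition 3.7** (Directional description). *Let $h:\mathbb R^N\to\mathbb R$ be locally Lipschitz and directionally differentiable.*

(i) *Every $g\in\partial^\sharp[h'(x;\cdot)](w)$ is a limit of vectors $g_n\in\partial^\sharp h(x+t_nw_n)$, with $t_n\downarrow0$ and $w_n\to w$.*

(ii) *$Zh(x)\subset Sh(x)\subset\partial^\sharp h(x)$, and the graph of $\partial^\sharp h$ is the closure of the graph of $Zh$.*

*Proof.* Item (i) is Proposition 3.4 applied to $h_{x,1/n}$, and it gives $Sh(x)\subset\partial^\sharp h(x)$. The components of an open cone are cones. So if $g\in Zh(x)$, the origin is a turning point of $h'(x;\cdot)-\langle g,\cdot\rangle$, and $g\in Sh(x)$.

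If $x$ is a local minimizer of $h-\varphi$, the cone in (3) is empty for $g=\nabla\varphi(x)$. Thus the closure of the graph of $Zh$ contains the graph of $\partial^Mh$.

It remains to consider a pass $x$ of $f=h-\varphi$, with $f(x)=0$ and $g=\nabla\varphi(x)\notin\partial^Mh(x)$. Take $Y$ from Lemma 3.6. Along some sequence $t_n\downarrow0$, the vectors $w_n^\pm=(Y(\pm t_n)-x)/t_n$ converge to vectors $w^\pm$, and $f'(x;w^\pm)=-1$. Suppose that a path joins $w^-$ to $w^+$ in $\{f'(x;\cdot)<0\}$. For large $n$, after adding two short segments, it joins $w_n^-$ to $w_n^+$ in $\{f_{x,t_n}<0\}$. Rescaled, it joins $A$ to $B$ in $\{f<0\}\cap U$, which is impossible. Hence $g\in Zh(x)$. □

## 4. CALCULUS AND MINIMALITY

### 4.1. Calculus rules

With the results of Section 3, the penalization argument commonly used for $\partial^M$ applies to $\partial^\sharp$.

**Theorem 4.1** (Full calculus). *The pass subdifferential satisfies (A0)–(A3).*

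*Proof.* Proposition 2.1 gives (A0). Proposition 3.4 with $F_n=F$ gives (A3). We show that, for locally Lipschitz $k,f,G$,
$$\partial^\sharp(k+f\circ G)(\bar x)\subset\bigcup_{v\in\partial^\sharp f(G(\bar x))}\partial^\sharp(k+\langle v,G\rangle)(\bar x).\tag{8}$$
Taking $k=0$ gives (A2). Taking $G$ to be the identity and using (2) gives (A1).

Let $g$ belong to the left-hand side, and let $L$ be a Lipschitz constant of $f$ near $G(\bar x)$. The functions
$$F_n(x,y)=k(x)+f(y)+\tfrac n2\|G(x)-y\|^2$$
satisfy (5) with $h=k+f\circ G$, $Y=G$ and $\epsilon_n=L^2/(2n)$. Along a subsequence, we obtain
$$(p_n,q_n)\in\partial^\sharp F_n(x_n,y_n),\qquad(p_n,q_n)\to(g,0),\qquad(x_n,y_n)\to(\bar x,G(\bar x)).$$

Put $v_n=n(G(x_n)-y_n)$. Lemma 3.5 in the variable $y$, together with (2), gives $q_n+v_n\in\partial^\sharp f(y_n)$. So a further subsequence of $\{v_n\}$ converges to some $v\in\partial^\sharp f(G(\bar x))$.

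For fixed $n$, the Lipschitz modulus at $x$ of $F_n(\cdot,y)-k-\langle v_n,G\rangle$ is at most a constant times $\|n(G(x)-y)-v_n\|$. This tends to zero as $(x,y)\to(x_n,y_n)$. Lemma 3.5 in the variable $x$, together with (6), therefore gives $p_n\in\partial^\sharp(k+\langle v_n,G\rangle)(x_n)$. Passing to the limit proves (8). □

Clarke's subdifferential does not satisfy (A2). For $f=|\cdot|$ and $G(x)=|x_1|+x_2$, the left-hand side at the origin is $[-1,1]^2$, while the right-hand side is $\{g:|g_1|\le|g_2|\le1\}$.

**Corollary 4.2** (Mean value equality). *If $h$ is locally Lipschitz around a segment $[a,b]$ with $a\neq b$, then $h(b)-h(a)=\langle g,b-a\rangle$ for some $x\in(a,b)$ and $g\in\partial^\sharp h(x)$.*

*Proof.* The function $f(t)=h(a+t(b-a))-t(h(b)-h(a))$ satisfies $f(0)=f(1)$. Suppose that it has no local minimizer in $(0,1)$. Then it is constant on no interval, and it attains its maximum at an interior point. Lower values occur arbitrarily close to that point on both sides, so the point is a pass. In either case $0\in\partial^\sharp f(t)$ for some $t\in(0,1)$. Apply (2) and (A2). □

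### 4.2. Minimality

The key observation is that a pass makes $-|s|$ a marginal function. The envelope rule then transfers information from this one function to all the others.

**Theorem 4.3** (Characterization). *Let $D$ be a subdifferential with full calculus, and let $k(s)=-|s|$ on $\mathbb R$. The following are equivalent.*

(i) *$\partial^\sharp h\subset Dh$ for every locally Lipschitz $h$.*

(ii) *$Dk$ has a continuous enlargement.*

(iii) *Corollary 4.2 holds with $D$ in place of $\partial^\sharp$.*

(iv) *Theorem 3.3 holds with $D$ in place of $\partial^\sharp$.*

(v) *$0\in Dk(0)$.*

*Proof.* Clearly (i) implies (iii) and (iv). Since $\partial^\sharp k(0)=[-1,1]$, (i) and (A0) give $Dk=-\partial^C|\cdot|$. The negative of the convex ε-subdifferential of $|\cdot|$ then proves (ii).

To obtain (v) from (iii), apply it to $k$ on $[-1,1]$. To obtain (v) from (iv), apply it to $\max\{-|s|,|s|-2\}$ with $a=-1$ and $b=1$. In both cases (A0) leaves the origin as the only possible critical point.

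Assume (ii), and fix $\varepsilon_0,r>0$. By (A0), $1\in Dk(0)$ and $Dk(r)=\{-1\}$. For small $\varepsilon\le\varepsilon_0$, the continuous function $s\mapsto\max D_\varepsilon k(s)$ is therefore positive at $0$ and negative at $r$. So $0\in D_{\varepsilon_0}k(s)$ for some $s\in(0,r)$. Letting $r\to0$ and then $\varepsilon_0\to0$ gives (v).

It remains to prove that (v) implies (i). By (A0) and (A1), it suffices to show that $0\in Df(x)$ whenever $x$ is a turning point of a locally Lipschitz $f$. We may assume $f(x)=0$. For the projection $\pi(s,y)=y$ and any locally Lipschitz $e$, (A0) and (A2) give
$$D(e\circ\pi)(s,y)\subset\{0\}\times De(y).\tag{9}$$

If $x$ is a local minimizer, apply (A3) to $F=f\circ\pi$ and $Y\equiv x$. With (9), this gives $0\in Df(x)$. It follows from (A0) and (A1) that $\partial^M\subset D$.

We may thus assume that $x$ is a pass and $0\notin\partial^Mf(x)$. Take $U$ to be a ball on which $f$ is Lipschitz, and let $Y$ be the curve of Lemma 3.6. Define
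$$u=f\ \text{ on }A,\qquad u=-f\ \text{ on }B,\qquad u=0\ \text{ on }U\setminus(A\cup B).$$
The function $f$ vanishes on the boundaries of $A$ and $B$ in $U$, so $u$ is Lipschitz. Moreover, $f\ge-|u|$ and $u(Y(s))=s$. Hence
$$F(s,y):=f(y)+|s-u(y)|\ \ge\ -|u(y)|+|s-u(y)|\ \ge\ -|s|,$$
and $F(s,Y(s))=-|s|$. By (v) and (A3), $(0,0)\in DF(0,x)$. On the other hand, (A0)–(A2) and (9) give
$$DF(0,x)\subset\big(\{0\}\times Df(x)\big)+\bigcup_{\lambda\in\mathbb R}\big(\{\lambda\}\times D(-\lambda u)(x)\big).$$
The first coordinate forces $\lambda=0$. Then $D(-\lambda u)(x)=\{0\}$, and so $0\in Df(x)$. □

This proves Theorem 1.3(c). Since $\partial^Mk(0)=\{-1,1\}$, it also shows that $\partial^Mk$ has no continuous enlargement. For the same reason, one rule enjoyed by $\partial^M$ cannot be kept: the inclusion $D\min\{f_1,f_2\}\subset Df_1\cup Df_2$ is incompatible with (v).

## 5. THE APPROXIMATE PASS SUBDIFFERENTIAL

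### 5.1. Connectedness

The enlargement rests on the following result.

**Theorem 5.1.** *If $h:\mathbb R^N\to\mathbb R$ is lexicographically smooth, then $\partial^\sharp h(x)$ is connected for every $x$.*

For differentiable Lipschitz functions, connectedness of $\partial^Mh(x)$ follows from Malý's Darboux theorem [Mal96]; see [DDT24]. The next lemma uses a category argument in the spirit of that theorem.

**Lemma 5.2.** *Let $h:\mathbb R^N\to\mathbb R$ be locally Lipschitz and directionally differentiable. Let $U$ be open and connected, and assume that $Sh(x)$ is connected for every $x\in U$. If two disjoint compact sets $P,Q$ cover $\partial^\sharp h(U)$, then one of them covers it.*

*Proof.* Each $Sh(x)$, $x\in U$, is nonempty and lies in $P$ or in $Q$. This splits $U$ into two disjoint sets $U_P$ and $U_Q$. By Proposition 3.7(ii),
$$\partial^\sharp h(V)\subset Q\quad\text{for every open }V\subset U_Q,\tag{10}$$
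and likewise for $P$. So it suffices to reach a contradiction when both $U_P$ and $U_Q$ are nonempty. Steps 1 and 2 are symmetric in $P$ and $Q$.

*Step 1: if an open ball $V$ lies in $U_Q$, so does $U\cap\operatorname{cl}V$.* Let $x\in U$ be a boundary point of $V$, and let $x+w$ be the center of $V$. If $t_n\downarrow0$ and $w_n\to w$, then $x+t_nw_n\in V$ for large $n$. Proposition 3.7(i) and (10) give $\partial^\sharp[h'(x;\cdot)](w)\subset Q$. By (7), $Sh(x)$ meets $Q$, so $x\in U_Q$.

*Step 2: $U_P$ is a countable union of relatively closed subsets of $U$.* In the space $C(\mathbb B)$ with the supremum norm, put $\mathcal K_P=\{h'(x;\cdot):x\in U_P\}$, and define $\mathcal K_Q$ similarly. For $x\in U_P$, the function $h'(x;\cdot)$ is not in the closure of $\mathcal K_Q$. Otherwise Proposition 3.4 and (7) would give $Sh(x)\subset Q$. The same holds with $P$ and $Q$ exchanged. Therefore $x\in U$ belongs to $U_P$ if and only if
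$$\operatorname{dist}(h_{x,1/n},\mathcal K_P)\le\operatorname{dist}(h_{x,1/n},\mathcal K_Q)\quad\text{for all large }n .$$
For each $n$, both sides are continuous in $x$. This proves the claim.

*Step 3.* Let $T$ be the set of points of $U$ that are interior to neither $U_P$ nor $U_Q$. It is closed in $U$, and it is nonempty because $U$ is connected. By Step 2 and Baire's theorem, there are $z\in T$ and a ball $B(z,2r)\subset U$ such that $T\cap B(z,2r)$ lies in one of the two sets, say $U_P$.

Since $z\in T$, there is $y\in U_Q\cap B(z,r)$, and necessarily $y\notin T$. The ball $V=B(y,\operatorname{dist}(y,T))$ has its closure in $B(z,2r)$. It is connected and misses $T$, so it lies in $U_Q$. Its boundary contains a point of $T$. That point is in $U_P$ by the choice of $z$, and in $U_Q$ by Step 1, a contradiction. □

*Proof of Theorem 5.1.* We first show, by induction on $N$, that $\partial^\sharp k(0)$ is connected whenever $k$ is lexicographically smooth and positively homogeneous. For $N=1$, (3) shows that this set is the interval between the two slopes of $k$.

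Let $N\ge2$ and $w\ne0$. Homogeneity gives
$$k'(w;d+sw)=k'(w;d)+sk(w).$$
So $k'(w;\cdot)$ is the sum of a linear function and the composition of $\tilde k$ with the orthogonal projection onto $w^\perp$, where $\tilde k$ is the restriction of $k'(w;\cdot)$ to $w^\perp$. By (2), (A2) and (A3), $Sk(w)$ is a translate of $\partial^\sharp\tilde k(0)$. It is connected by the induction hypothesis.

Suppose that $\partial^\sharp k(0)=P\cup Q$, with $P,Q$ disjoint, compact and nonempty. Put $\sigma=\operatorname{dist}(P,Q)$. By (7) and Lemma 5.2 applied on $\mathbb R^N\setminus\{0\}$, we may assume that
$$\partial^\sharp k(w)\subset P\quad\text{for all }w\ne0 .$$
Proposition 3.7(ii) then shows that $Zk(0)\cap Q$ is nonempty. We claim that
$$g\in Zk(0)\cap Q\quad\Longrightarrow\quad g+\tfrac\sigma2\mathbb B\subset Zk(0).\tag{11}$$
The ball in (11) misses $P$, so it lies in $Zk(0)\cap Q$. Iterating (11) thus contradicts the boundedness of $Q$.

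To prove (11), let $f$ be the restriction of $k-\langle g,\cdot\rangle$ to the unit sphere. Let $w$ be a turning point of $f$ on the sphere, with value $\mu$. The set where $k-\langle g,\cdot\rangle-\mu\|\cdot\|$ is negative is the cone over $\{f<\mu\}$. So $w$ is also a turning point of this function in $\mathbb R^N$, and $g+\mu w\in\partial^\sharp k(w)\subset P$. Hence
$$|f(w)|\ge\sigma\quad\text{at every turning point }w\text{ of }f.\tag{12}$$

Let $\|g'-g\|\le\sigma/2$, and let $f_1$ be the restriction of $k-\langle g',\cdot\rangle$ to the sphere. Then $|f_1-f|\le\sigma/2$. There are two cases.

- If $\{f<0\}$ is empty, (12) gives $\min f\ge\sigma$. So $\{f_1<0\}$ is empty.
- If $\{f<0\}$ is disconnected, choose minimizers $a,b$ of $f$ in two different components. They exist because $f$ vanishes on the boundary of each component. By (12), $f(a),f(b)\le-\sigma$. By (12) and Lemma 3.1 with $\psi\equiv3\sigma/4$, no path joins $a$ to $b$ in $\{f<3\sigma/4\}$. The set $\{f_1<0\}$ contains $a$ and $b$ and lies in $\{f<3\sigma/4\}$. Being open, it is disconnected.

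In both cases $g'\in Zk(0)$. This proves (11) and completes the induction.

For a general lexicographically smooth $h$, we now know that every set $Sh(x)$ is connected. If $\partial^\sharp h(\bar x)$ split into two disjoint nonempty compact sets, these would have disjoint compact neighborhoods. By outer semicontinuity and local boundedness, the two neighborhoods would cover $\partial^\sharp h(U)$ for a small ball $U$ around $\bar x$. This contradicts Lemma 5.2. □

### 5.2. Lipschitz continuity and transportation

Let $h$ be lexicographically smooth, and put
$$C_r(x)=\partial^\sharp h(x+r\mathbb B)+r\mathbb B .$$
Unlike Goldstein's subdifferential [Gol77], this set involves no convex hull. It can jump when $x$ or $r$ moves. We remove the jumps by letting the set grow along paths at a bounded speed.

The set $K=\partial^\sharp h(x+r\mathbb B)$ is compact. It is connected by Theorem 5.1 and outer semicontinuity. A maximal $r/2$-separated subset of $K$ has at most
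$$n_r(x)=\Big(1+\frac4r\max_{g\in K}\|g\|\Big)^N$$
points. Joining those at distance at most $r$ gives a connected graph, whose edges lie in $C_r(x)$. Every point of $C_r(x)$ reaches a vertex by a path in $C_r(x)$ of length at most $3r/2$. Hence any two points of $C_r(x)$ are joined in $C_r(x)$ by a path of length at most $3r\,n_r(x)$.

For $r=2^j$, $j\in\mathbb Z$, and $r\le\tau\le2r$, let $E_\tau(x)$ be the set of points reached from $C_{r/2}(x)$ by a path in $C_r(x)$ of length at most $3n_r(x)(\tau-r)$. This set is $C_{r/2}(x)$ for $\tau=r$ and $C_r(x)$ for $\tau=2r$. So the definition is consistent, $E_\tau(x)$ increases with $\tau$, and
$$C_{\tau/4}(x)\subset E_\tau(x)\subset C_\tau(x).\tag{13}$$
If $h$ is $L$-Lipschitz, shortening paths on each dyadic interval shows that
$$E_\tau(x)\subset E_{\tau'}(x)+3(1+8L/\tau')^N(\tau-\tau')\,\mathbb B\quad\text{for }0<\tau'\le\tau .\tag{14}$$

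The *approximate pass subdifferential* is
$$\partial^\sharp_\varepsilon h(x)=\operatorname{cl}\bigcup\big\{E_\tau(y):\ \tau>0,\ \tau+16\|y-x\|\le\varepsilon\big\}.\tag{15}$$
Below, $\Delta$ is the Hausdorff distance.

**Theorem 5.3** (A Lipschitzian enlargement). *Let $h$ be lexicographically smooth and $\varepsilon,\varepsilon'>0$.*

(i) *$C_{\varepsilon/4}(x)\subset\partial_\varepsilon^\sharp h(x)\subset C_\varepsilon(x)$. In particular, $\bigcap_{\varepsilon>0}\partial^\sharp_\varepsilon h(x)=\partial^\sharp h(x)$.*

(ii) *(Transportation) $\partial^\sharp_\varepsilon h(x)\subset\partial^\sharp_{\varepsilon+16\|x-x'\|}h(x')$.*

(iii) *If $h$ is $L$-Lipschitz, then*
$$\Delta\big(\partial^\sharp_\varepsilon h(x),\partial^\sharp_{\varepsilon'}h(x')\big)\le3\Big(1+\frac{128L}{\min\{\varepsilon,\varepsilon'\}}\Big)^N\big(|\varepsilon-\varepsilon'|+16\|x-x'\|\big).$$
*In general, this holds for $x,x',\varepsilon,\varepsilon'$ in bounded sets, with $L$ a Lipschitz constant of $h$ on a sufficiently large ball.*

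(iv) *If $f$ is also lexicographically smooth, then $\partial^\sharp_\varepsilon(f+h)(x)\subset\partial^\sharp_{4\varepsilon}f(x)+\partial^\sharp_{4\varepsilon}h(x)$.*

*Proof.* Item (i) follows from (13), the inclusion $C_\tau(y)\subset C_{\tau+\|y-x\|}(x)$, and closedness of the graph of $\partial^\sharp h$. Item (ii) is the triangle inequality in (15). Item (iv) follows from (i) and (A1).

For (iii), put $M=3(1+128L/\varepsilon')^N$. We first show that
$$\partial^\sharp_\varepsilon h(x)\subset\partial^\sharp_{\varepsilon'}h(x)+M(\varepsilon-\varepsilon')\mathbb B\quad\text{for }\varepsilon\ge\varepsilon' .\tag{16}$$
By subdividing $[\varepsilon',\varepsilon]$, we may assume that $\delta:=\varepsilon-\varepsilon'\le\varepsilon'/16$. Take a pair $(\tau,y)$ as in (15).

- If $\tau\le\varepsilon'/8$, then $\tau+\|y-x\|\le\varepsilon'/8+\varepsilon/16\le\varepsilon'/4$. Hence $E_\tau(y)\subset C_{\varepsilon'/4}(x)\subset\partial^\sharp_{\varepsilon'}h(x)$.
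- If $\tau>\varepsilon'/8$, then $\tau-\delta>\varepsilon'/16$ and $E_{\tau-\delta}(y)\subset\partial^\sharp_{\varepsilon'}h(x)$. By (14), $E_\tau(y)\subset E_{\tau-\delta}(y)+M\delta\,\mathbb B$.

This proves (16). By (ii), $\partial^\sharp_\varepsilon h(x)\subset\partial^\sharp_{\varepsilon''}h(x')$ for $\varepsilon''=\max\{\varepsilon,\varepsilon'\}+16\|x-x'\|$. Apply (16) at $x'$ to the pair $\varepsilon''\ge\varepsilon'$, and then exchange the roles of $(x,\varepsilon)$ and $(x',\varepsilon')$. This gives the estimate. The local version holds because (15) involves only the values of $\partial^\sharp h$ on $x+\varepsilon\mathbb B$. □

This proves Theorem 1.3(b). Items (i)–(iii) are the counterparts of the Brøndsted–Rockafellar, transportation and Lipschitz properties discussed in [AAS24].

Item (i) also provides criticality certificates. For any sequence $x_n\to\bar x$, we have $0\in\partial^\sharp h(\bar x)$ if and only if $0\in\partial^\sharp_{\varepsilon_n}h(x_n)$ for some $\varepsilon_n\to0$. In the example of § 2.2.2, this test rejects the origin for every $\varepsilon<1$. Goldstein's test accepts it for every $\varepsilon$.

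## 6. AN EXACT INVERSE FUNCTION THEOREM

We say that $G$ has a *Lipschitz local inverse* at $\bar x$ if it maps a neighborhood of $\bar x$ bijectively onto a neighborhood of $G(\bar x)$, with Lipschitz inverse.

Clarke's theorem [Cla76] gives a sufficient condition for this property. Kummer [Kum91] gives an exact primal condition, in terms of limits of difference quotients. The dual criterion of Mordukhovich [RW09, Ch. 9] characterizes the weaker property of metric regularity. The pass subdifferential gives an exact dual condition for invertibility itself. Mountain pass arguments for injectivity go back at least to [Kat94].

**Theorem 6.1.** *Let $G:\mathbb R^N\to\mathbb R^N$ be locally Lipschitz, and put*
$$\sigma^*=\min\big\{\|g\|:\ g\in\partial^\sharp\langle v,G\rangle(\bar x),\ \|v\|=1\big\}.$$
*Then $G$ has a Lipschitz local inverse at $\bar x$ if and only if $\sigma^*>0$. In that case, the Lipschitz modulus of the inverse at $G(\bar x)$ is $1/\sigma^*$.*

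*Proof.* The minimum is attained, by the closed graph property stated after (6).

*Necessity.* Let $G^{-1}$ be an $\ell$-Lipschitz local inverse. Suppose that a point $x$ near $\bar x$ is a turning point of $\langle v,G\rangle-\varphi$. Homeomorphisms preserve turning points, so $G(x)$ is a turning point of $\langle v,\cdot\rangle-\varphi\circ G^{-1}$. By (6), $\|v\|\le\ell\|\nabla\varphi(x)\|$. Passing to limits gives $\sigma^*\ge1/\ell$.

*Sufficiency.* Fix $0<\sigma<\sigma^*$. There is a ball $U=B(\bar x,R)$ on which all pass subgradients of $\langle v,G\rangle$, for $\|v\|=1$, have norm at least $\sigma$. Let $L>0$ be a Lipschitz constant of $G$ on $\operatorname{cl}U$, and put $f_y=\|G(\cdot)-y\|$. By (A2),
$$\|g\|\ge\sigma\quad\text{whenever }x\in U,\ f_y(x)>0\text{ and }g\in\partial^\sharp f_y(x).\tag{17}$$

Let $r=f_y(x)/\sigma$, and assume that $x+r\mathbb B\subset U$. If $f_y$ had no zero in this ball, (4) and (17) would give $0<\min_{x+r\mathbb B}f_y\le0$. Therefore
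$$\operatorname{dist}\big(x,G^{-1}(y)\big)\le\|G(x)-y\|/\sigma .\tag{18}$$
In particular, $G$ is open on $U$.

Choose $R'>0$ with $R'(1+4L/\sigma)<R$. We claim that $G$ is injective on $U'=B(\bar x,R')$. If not, openness shows that all points of some nonempty open set have at least two preimages in $U'$. By the area formula [EG92], almost every point has finitely many preimages in $\operatorname{cl}U$. So we can choose $a\ne b$ in $U'$ with $G(a)=G(b)=y$ and with $G^{-1}(y)\cap\operatorname{cl}U$ finite.

On $[a,b]$ we have $f_y<2LR'$. By (17), Lemma 3.2 applies with $\delta=2LR'$ and any $c>0$. It joins $a$ to $b$ in $\{f_y<c\}\cap U$. Such a path meets every sphere centered at $a$ with radius less than $\|a-b\|$. Letting $c\to0$, we find that each of these spheres meets $G^{-1}(y)\cap\operatorname{cl}U$. This contradicts finiteness, and the claim follows.

Injectivity and (18) give a local inverse that is $(1/\sigma)$-Lipschitz near $G(\bar x)$. Letting $\sigma\uparrow\sigma^*$ and using the first part of the proof gives the formula for the modulus. □

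Since $\partial^\sharp(\lambda h)=\lambda\,\partial^\sharp h$ for $\lambda>0$, this proves Theorem 1.3(d). Two maps of the complex plane, both with $G(0)=0$, show that neither classical subdifferential can replace $\partial^\sharp$.

- Let $G(z)=z^2/|z|$. In polar coordinates, $\langle v,G\rangle=r\cos(2\theta-\alpha)$ for $v=e^{i\alpha}$. Its gradients have norm at least one, and it has no regular subgradient at the origin. Thus $0\notin\partial^M\langle v,G\rangle(0)$, although $G(z)=G(-z)$. The origin is a pass.
- Let $G(z)=ze^{i\log|z|}$, which has the Lipschitz inverse $ze^{-i\log|z|}$. The Jacobians at $z$ and $e^{-\pi}z$ are opposite. Thus $0\in\partial^C\langle v,G\rangle(0)$ for every $v$.

**Concluding remarks.** Under the rules (A0)–(A3), three different requirements lead to the same smallest subdifferential: the mean value equality, the mountain pass theorem, and a continuous enlargement for lexicographically smooth functions. That subdifferential also characterizes Lipschitz invertibility.

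Our results concern finite-valued functions in finite dimensions. Lexicographic smoothness is used only in Section 5, and we do not know whether Theorem 5.1 holds for every locally Lipschitz function. Finally, the constant in Theorem 5.3 grows with the dimension, and we make no claim about the cost of computing (15).
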